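\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\Ex}{{\sf E}}
\newcommand{\mse}{{\sf mse}}
\newcommand{\err}{{\sf e}}
\newcommand{\off}{{\sf off}}
\newcommand{\tr}{{\sf tr}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cQ}{{\cal Q}}

\title{Exact Performance Limits of Bayes-Optimal Massive MIMO Receivers with Gaussian Symbols and Spread Path Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the large-system mean square error (MSE) of Bayes-optimal joint channel-and-data estimation in a multi-cell massive MIMO uplink with Gaussian symbols. The pilots of the interfering users are unknown, and the numbers of antennas, users, pilots and data symbols grow in proportion. We assume that the number of users per decibel of path gain is nonincreasing in the gain, both overall and among the interferers, and that the network reaches down to users who are below the noise level. Uniformly placed users with power-law path loss satisfy both assumptions in every sufficiently large network. There is no further condition on the antenna ratio, the pilot length or the strength of the desired users. We prove that the MSE converges, that receivers made of a fixed number of matrix products come arbitrarily close to it, and that the posterior moments obey a closed system of operator equations. The proof rests on a conservation law and needs neither rotational invariance nor a log-concave posterior. It follows that Gaussian data cannot be estimated from negligible pilots, contrary to the replica prediction.
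\end{abstract}

\section*{\sc I. Introduction}
A base station (BS) with many antennas has to learn its channels from signals that other cells contaminate \cite{Marzetta}. The data part of a block also carries information about the channels, and blind receivers use it to reduce this contamination \cite{Muller}. How much can be gained in this way is decided by the Bayes-optimal joint channel-and-data (JCD) estimator.

Wen, Wu, Wong, Schober and Ting \cite{Wen} posed this problem with all dimensions proportional and with the pilots of other cells unknown. They gave a replica formula for the MSE and left open whether a practical receiver can reach the optimum. Their calculation follows the matrix factorization analysis of \cite{Kabashima}, which was later found to neglect relevant correlations; \cite{Maillard} computes the first terms of a series of corrections. The exact results known to us do not apply to their model. Rotationally invariant denoising is understood \cite{Bun,Troiani,Semerjian}, but pilots break that invariance. Jekel \cite{Jekel} identified conditional expectations in multi-matrix models with uniformly convex potentials, but the bilinear model is not convex. Other analyses keep the rank of the signal sublinear or fixed \cite{BKR,Chen}.

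In this paper we solve the problem for Gaussian symbols when the path gains are spread as they are in a planar network. The findings are as follows.
\begin{enumerate}
\item Under assumptions (A1) and (A2) below, the Bayes-optimal MSEs of the data, the channels and the interference converge. The limits for data and channels lie between two explicit monotone sequences, both of which converge to them.
\item Under the same assumptions there is no computational gap. For each tolerance, a fixed polynomial in the received matrix, the pilots and the gains is within that tolerance of the optimum.
\item The scalar equations of \cite{Wen} are replaced by closed operator equations. They show that the normalized MSEs tend to one as the pilot fraction vanishes, where the replica formula can predict small errors.
\end{enumerate}
We do not treat the case in which all users of a cell have exactly the same gain. For discrete constellations we obtain only an upper bound on the optimal MSE.

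Several ideas come from earlier work. Unequal powers are known to remove bad fixed points in \emph{linear} models with known channels \cite{Caire,Joseph}. Comparing two estimators through a conserved total is the principle of area theorems \cite{Measson}. Polynomial receivers are classical in multiuser detection \cite{MullerVerdu}, and \cite{Semerjian} studies them for one observed matrix. Our operator calculus uses Voiculescu's conjugate variables \cite{Voiculescu} and Shlyakhtenko's semicircular systems \cite{Shl}. What we add are exact cavity equations for the bilinear model with pilots, and a conservation law that makes the receiver as good as a genie-aided one.

\section*{\sc II. System Model}
\subsection*{A. Channel Model}
The BS has $N$ antennas. There are $K_{\rm tot}$ single-antenna users with path gains $G_k$, and ${\bf G}={\rm diag}(G_k)$. One block of $T=T_1+T_2$ symbols is received as
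\begin{equation}\label{eq:sys}
{\bf Y}=\frac1{\sqrt K}\,{\bf H}{\bf G}^{1/2}{\bf X}+{\bf W}.
\end{equation}
The matrices ${\bf H}$, ${\bf X}$ and ${\bf W}/\sigma$ are independent and have i.i.d.\ ${\cal N}_{\mathbb C}(0,1)$ entries. The first $T_1$ columns of ${\bf X}$ are pilots. The $K$ users of the target cell form \emph{class $1$}, and their $K\times T_1$ pilot matrix ${\bf X}_{\rm p}$ is known to the BS. All other users form \emph{class $0$}, and none of their symbols are known. This is the model of \cite{Wen} with user-dependent gains and unit transmit powers, except that $K$ counts the desired users only.

We let $K\to\infty$ with $N/K\to\alpha>0$ and $T_t/K\to\beta_t>0$, and put $\beta=\beta_1+\beta_2$. The gains are deterministic and lie in $[g_-,g_+]\subset(0,\infty)$. For $c=0,1$ we assume the weak convergence
\[
\frac1K\sum_{k\text{ in class }c}\delta_{G_k}\ \longrightarrow\ \nu_c(\rmd g)=n_c(g)\,\frac{\rmd g}{g}.
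\]
Thus $n_c$ is the density of users on a logarithmic gain scale. Write $n=n_0+n_1$. Our assumptions are:
\begin{itemize}
\item[(A1)] $n$ and $n_0$ are finite, right-continuous and nonincreasing on $[g_-,g_+]$.
\item[(A2)] $\sqrt{g_-}\,\big(\sqrt{\max(\alpha,\beta)}+\sqrt{2n(g_-)}\,\big)<\sigma$.
\end{itemize}
Assumption (A2) concerns only the weakest users of the network. The gains of the two classes may overlap, so no power margin is assumed.

\subsection*{B. Bayes-Optimal Estimator}
Let ${\bf H}_{\rm d}$ and ${\bf X}_{\rm d}$ be the $N\times K$ fading matrix and the $K\times T_2$ data matrix of the desired users. The Bayes-optimal estimate of any quantity is its mean given $({\bf Y},{\bf X}_{\rm p})$. We study
\begin{align*}
\mse_H^{(K)}&=\frac{1}{NK}\,\Ex\big\|{\bf H}_{\rm d}-\Ex\{{\bf H}_{\rm d}|{\bf Y},{\bf X}_{\rm p}\}\big\|_{\rm F}^2,\\
\mse_X^{(K)}&=\frac{1}{KT_2}\,\Ex\big\|{\bf X}_{\rm d}-\Ex\{{\bf X}_{\rm d}|{\bf Y},{\bf X}_{\rm p}\}\big\|_{\rm F}^2 .
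\end{align*}

\textit{Remark 1:} Given ${\bf X}$ and ${\bf Y}$, the matrix ${\bf H}$ is Gaussian. Given ${\bf H}$, ${\bf Y}$ and ${\bf X}_{\rm p}$, the unknown symbols are Gaussian. A \emph{sweep} redraws first ${\bf H}$ and then the unknown symbols from these two laws. Each step is a linear MMSE estimate plus Gaussian noise; see \eqref{eq:resample}. Sweeps started at the true $({\bf H},{\bf X})$ will be our genie-aided benchmark.

\section*{\sc III. MSE Analysis}
\subsection*{A. The Limit Model}
We regard all matrices as blocks of square matrices on $\mathbb C^N\oplus\mathbb C^{T_1}\oplus\mathbb C^{T_2}\oplus\mathbb C^{K_{\rm tot}}$. Let $p_0,p_1,p_2,q$ be the projections on the four summands, and let $q_0,q_1$ be those on the two classes of users. Put
\[
p=p_0+p_1+p_2,\quad \bar p_0=p_1+p_2,\quad \bar p_1=\bar p_2=p_0,\quad \off(A)=\sum_{i=0}^2p_iA\bar p_i .
\]
The letters $a$, $v=pvq$ and $w=\off(w)$ stand for
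\[
{\bf a}={\bf G}^{1/2},\qquad
{\bf v}=\frac1{\sqrt K}\begin{bmatrix}{\bf H}\\ {\bf X}^\dag\end{bmatrix},\qquad
{\bf w}=\frac1{\sigma\sqrt K}\begin{bmatrix}0&{\bf W}\\ {\bf W}^\dag&0\end{bmatrix}.
\]
The BS observes
\[
y=\off(vav^*)+\sigma w\qquad\text{and}\qquad b=p_1vq_1 .
\]

For a noncommutative polynomial $P$ in $p_i,q_c,a,v,v^*,w$, let ${\bf P}$ be the corresponding random matrix. By Wick's formula,
\[
\tau(P)=\lim_{K\to\infty}K^{-1}\,\Ex\,\tr\,{\bf P}
\]
exists and is a finite sum over noncrossing pairings. It is a polynomial in $\alpha,\beta_1,\beta_2$ and the moments $\int g^{j/2}\rmd\nu_c$. The functional $\tau$ extends to a faithful finite trace on a von Neumann algebra $\cM$ generated by these letters, which act as bounded operators \cite{Shl}.

We write $\langle F,F'\rangle=\tau(F^*F')$ and $\|F\|$ for the inner product and norm of $L^2(\cM)$, and $\|\cdot\|_\infty$ for the operator norm. For random matrices, $\|{\bf F}\|^2=K^{-1}\Ex\|{\bf F}\|_{\rm F}^2$. A sequence of random matrices ${\bf F}$ \emph{represents} $F\in L^2(\cM)$ if $\lim_j\limsup_K\|{\bf F}-{\bf P}_j\|=0$ for polynomials $P_j\to F$.

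Let $\cO$ be the von Neumann algebra generated by the observed letters $p_i,q_c,a,y,b,b^*$. Let $E_\cO$ be the orthogonal projection onto $L^2(\cO)$, which is the conditional expectation onto $\cO$. Given a polynomial $F$, list the words $P_1,P_2,\dots$ of length at most $d$ in the observed letters, and define
\begin{equation}\label{eq:ed}
\err_d(F)=\|F\|^2-{\boldsymbol\mu}^\dag{\boldsymbol\Gamma}^{+}{\boldsymbol\mu},\qquad
\Gamma_{jk}=\langle P_j,P_k\rangle,\quad \mu_j=\langle P_j,F\rangle ,
\end{equation}
where ${}^+$ denotes the pseudo-inverse. This is the limiting error of the receiver $\sum_j({\boldsymbol\Gamma}^+{\boldsymbol\mu})_j{\bf P}_j$, whose coefficients do not depend on $K$. As $d\to\infty$, it decreases to
\[
\err(F)=\|F-E_\cO F\|^2 .
\]

\subsection*{B. Massive MIMO}
The main result is that no receiver, however complex, does better. The desired channels, the desired data and the interference correspond to
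\[
F_H=p_0vq_1,\qquad F_X=p_2vq_1,\qquad F_{\cal I}=p_0vaq_0v^*\bar p_0 .
\]

\begin{Proposition}\label{P1}
Assume (A1) and (A2). Let $F$ be a block of $v\phi$, of $v\phi v^*$ or of $w$, where $\phi$ is a polynomial in $a,q_0,q_1$.
\begin{itemize}
\item[(i)] The posterior mean $\Ex\{{\bf F}|{\bf Y},{\bf X}_{\rm p}\}$ represents $E_\cO F$, and its squared error converges to $\err(F)=\lim_d\err_d(F)$. In particular,
\[
\mse_H^{(K)}\to\mse_H\triangleq\frac{\err(F_H)}{\alpha},\qquad
\mse_X^{(K)}\to\mse_X\triangleq\frac{\err(F_X)}{\beta_2}.
\]
\item[(ii)] For $F=F_H$ or $F_X$, let ${\bf F}^{(m)}$ be the value of ${\bf F}$ after $m$ sweeps started at the truth. Then $\lim_K\frac12\|{\bf F}^{(m)}-{\bf F}\|^2$ exists, and it increases to $\err(F)$ as $m\to\infty$.
\end{itemize}
\end{Proposition}

We next describe these limits. Put
\[
\hat v=E_\cO v,\qquad \Xi=E_\cO w/\sigma,\qquad U_0=p,\qquad U_1=p_0+p_2 .
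\]
The projection $U_c$ selects the unknown coordinates of a user of class $c$. Inverses and logarithms of compressed operators are taken on the range of the compressing projection.

\begin{Proposition}\label{P2}
There are elements $R_i\ge\sigma^2\bar p_i$ of $\bar p_i\cO\bar p_i$, $i=0,1,2$, with the following properties. Define
\begin{equation}\label{eq:L}
\eta=\alpha R_0^{-1}+\beta_1R_1^{-1}+\beta_2R_2^{-1},\qquad
L_c(g)=U_c\big(1-\sqrt g\,\Xi+g\,\eta\big)U_c .
\end{equation}
Then $L_c(g)$ is positive, and its inverse $C_c(g)$ has finite trace. For every bounded function $\phi$ of class and gain,
\begin{equation}\label{eq:M}
M(\phi)\triangleq E_\cO\big[(v-\hat v)\phi(v-\hat v)^*\big]=\sum_c\int\phi(c,g)\,C_c(g)\,\nu_c(\rmd g).
\end{equation}
The system is closed by $p_1\hat v=b$, $\hat vq_0=0$ and
\begin{align}
R_i&=\bar p_i\big(\sigma^2+M(a^2)+1_{\{i\ne1\}}\,\hat va^2\hat v^*\big)\bar p_i,\label{eq:R}\\
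y&=\sigma^2\Xi+\off\big(\hat va\hat v^*+M(a)\big),\label{eq:y}\\
0&=U_1\big[\hat v-\Xi\hat va+(\alpha R_0^{-1}+\beta_2R_2^{-1})\hat va^2\big].\label{eq:mean}
\end{align}
With $\Lambda_c(g)=\tau\log L_c(g)$, we have the conservation law
\begin{equation}\label{eq:cons}
\frac{\sigma^2}2\|\Xi\|^2+\sum_c\int_{g_-}^{g_+}n_c(g)\,\rmd\Lambda_c(g)=\alpha\beta .
\end{equation}
Under (A1) and (A2), the Bayes-optimal MSEs are
\begin{equation}\label{eq:mse}
\mse_H=\frac1\alpha\int\tau\big(p_0C_1(g)\big)\nu_1(\rmd g),\qquad
\mse_X=\frac1{\beta_2}\int\tau\big(p_2C_1(g)\big)\nu_1(\rmd g).
\end{equation}
\end{Proposition}

\begin{Proposition}\label{P3}
Fix $\alpha,\beta_2,\sigma,\nu_0,\nu_1$ such that (A1) holds and (A2) holds with $\beta=\beta_2$. There is a constant $\kappa$ such that, for all small $\beta_1>0$,
\[
\min(\mse_H,\mse_X)\ge1-\kappa\,\beta_1^{1/3}.
\]
\end{Proposition}

The proofs are given in the appendix.

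\textit{Remark 2:} We do not claim that \eqref{eq:L}--\eqref{eq:mean} have only one solution. Proposition \ref{P1} singles out the relevant one.

\textit{Remark 3:} The role of (A1) can be read from \eqref{eq:cons}. One may think of $\Lambda_c(g)$ as the information available about one user of gain $g$. The same law holds for the genie-aided benchmark. After an integration by parts, (A1) turns its left side into a positive combination of quantities that a genie can only increase, and (A2) absorbs the one negative boundary term. The total is fixed, so the genie gains nothing.

\section*{\sc IV. Discussions}
{\bf Example 1 (Planar Network)}---Spread the users uniformly over the annulus $r_0\le r\le r_{\rm net}$ around the BS, with $r_0>0$, gain $r^{-\gamma}$ and $\gamma>2$. Let the target cell be any bounded region that is star-shaped about the BS, for instance a hexagon. Let $A>0$ be its area within the annulus. Then
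\[
n(g)=\frac{2\pi}{\gamma A}\,g^{-2/\gamma}.
\]
The density $n_0(g)$ is $n(g)$ times the fraction of the circle of radius $g^{-1/\gamma}$ that lies outside the cell. Hence (A1) holds. Assumption (A2) reads
\[
r_{\rm net}^{-\gamma/2}\sqrt{\max(\alpha,\beta)}+r_{\rm net}^{1-\gamma/2}\sqrt{4\pi/(\gamma A)}<\sigma .
\]
For \emph{every} choice of $\alpha,\beta_1,\beta_2,\sigma>0$, this holds for all large $r_{\rm net}$. By \eqref{eq:M}, the optimal estimate of the interference $F_{\cal I}$ is $\int\sqrt g\,p_0C_0(g)\bar p_0\,\nu_0(\rmd g)$. The receivers in \eqref{eq:ed} need only the distribution of the interferers' gains.

{\bf Example 2 (Single Cell and Pilots Only)}---Formally set $\beta_2=0$ and $\nu_0=0$. Then $U_1=p_0$ and $U_1\Xi U_1=0$, so
\[
C_1(g)=(1+g\beta_1R_1^{-1})^{-1},\qquad R_1=\sigma^2+\int gC_1(g)\,\nu_1(\rmd g).
\]
This is the Tse--Hanly equation \cite{Tse}, in agreement with the pilot-only formula of \cite{Wen}. With unknown symbols, \cite{Wen} keeps scalar noise levels. In the exact equations the $R_i$ are operators, and $\Xi$ couples the channel error of each user to its symbol error.

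{\bf Example 3 (Negligible Pilots)}---Let $m_H$ and $m_X$ be the normalized MSEs that \cite[Proposition 1]{Wen} assigns to a desired user of gain $g$. Its effective noise levels are at most $V=\sigma^2+\int g\,\rmd(\nu_0+\nu_1)$. For Gaussian symbols and any $\beta_1>0$, every solution of its equations has $m_H,m_X<1$ and
\[
\frac{1-m_H}{m_H}\ge\frac{g\beta_2(1-m_X)}{V},\qquad \frac{1-m_X}{m_X}\ge\frac{g\alpha(1-m_H)}{V}.
\]
Multiplying gives $m_Hm_X\le V^2/(\alpha\beta_2g^2)$, uniformly in $\beta_1$. In Example 1, $V$ is bounded as $r_{\rm net}\to\infty$, so this bound can be made arbitrarily small while (A2) holds. By Proposition \ref{P3}, both true MSEs tend to one as $\beta_1\to0$. The replica formula is therefore incorrect here, even when all users have distinct gains.

{\bf Example 4 (Other Constellations)}---Let the entries of ${\bf X}$ be i.i.d.\ with zero mean, unit power and all moments finite, as for QPSK. The limit $\tau$ is unchanged \cite[Theorem 5.4.5]{AGZ}, so the receivers in \eqref{eq:ed} have the same limiting errors. Under (A1) and (A2), the values \eqref{eq:mse} are thus the largest limiting Bayes-optimal MSEs over all such constellations, and one family of receivers guarantees them for all.

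\section*{\sc V. Conclusion}
For Gaussian symbols and gain profiles satisfying (A1) and (A2), we have identified the Bayes-optimal performance of JCD estimation with unknown interfering pilots. We have shown that it is approached with a number of matrix products that does not grow with the system. We give no bound on that number in terms of the tolerance. Cells with exactly equal gains, and the exact MSE for discrete constellations, are not settled here.

\section*{\sc Appendix}
\subsection*{A. Two Algebras}
We use the standard Fock realization of $\cM$ \cite{Shl}. There are three \emph{sites} $0,1,2$, of masses $\alpha,\beta_1,\beta_2$. There is also a set of \emph{users} $\{0,1\}\times[g_-,g_+]$, with measure $\nu=\nu_0\oplus\nu_1$. Every site is adjacent to every user, and site $0$ is adjacent to sites $1$ and $2$. Then $L^2(\cM)$ is the space of square-integrable functions of finite paths $(i_0,\dots,i_k)$, $k\ge0$, and the identity is the indicator of $k=0$. The algebra $\cB$ of bounded functions of one index is generated by $p_i,q_c,a$. It acts on the left through $i_0$ and on the right through $i_k$.

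Three bounded operators add an index at the front of a path: $\ell_v$ puts a site before a user, $\ell_{v^*}$ puts a user before a site, and $\ell_w$ puts a site before an adjacent site. The new function does not depend on the added index. These operators commute with the right action of $\cB$. Left multiplication is given by $v=\ell_v+\ell_{v^*}^*$ and $w=\ell_w+\ell_w^*$, and
\begin{equation}\label{eq:fock}
\ell_{v^*}^*\phi\,\ell_{v^*}=\nu(\phi)\,p,\qquad \ell_w^*p_i\ell_w=\tau(p_i)\,\bar p_i,\qquad \ell_w^*p_i\ell_v=0 .
\end{equation}
Write a word $F$ in terms of $\cB$ and the blocks $p_ivq$, $qv^*p_i$, $p_iwp_j$. For $s\in\{v,v^*,w\}$, Wick's formula reads
\begin{equation}\label{eq:wick}
\ell_s^*F=\sum_{F=F_1s'F_2}\tau(F_1)\,F_2 .
\end{equation}
The sum runs over the occurrences of blocks $s'$ of $s$, whose left and right projections are absorbed in $F_1$ and $F_2$.

Let $\cA_H$ be generated by $\cO$ and $p_0v$, and let $\cA_X$ be generated by $\cO$ and $\bar p_0v$. Let $E_H$ and $E_X$ be the conditional expectations onto them, and put
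\[
\cO'=\cA_H\cap\cA_X\supset\cO .
\]
By von Neumann's theorem, $(E_XE_H)^m$ converges strongly to the projection onto $L^2(\cA_H)\cap L^2(\cA_X)$. This limit does not increase operator norms, so it maps $\cM$ into $\cO'$. Hence it equals $E_{\cO'}$, and $L^2(\cO')=L^2(\cA_H)\cap L^2(\cA_X)$.

Define the bounded operators
\[
\Delta=\ell_w^*/\sigma,\qquad D=\ell_v^*-av^*\Delta,\qquad \tilde D=\ell_{v^*}^*-\Delta\,\ell_{v^*}^*\,a .
\]

\begin{Lemma}\label{L1}
For $\cQ=\cO$ or $\cO'$, the space $L^2(\cQ)$ is invariant under $\Delta$, $D$, $\ell_{v^*}^*$ and $\ell_{v^*}^*av^*$. On this space, $D=q_1Dp_1$ and $\tilde D=p_1\tilde Dq_1$.
\end{Lemma}
\begin{proof}
Let $F$ be a word in $\cB$ and the blocks of the generators of one of $\cO,\cA_H,\cA_X$. A block of $y$ is $p_ivav^*p_j+\sigma p_iwp_j$. By \eqref{eq:wick}, $\Delta F=\sum\tau(F_1)F_2$, summed over the occurrences of blocks of $y$.

The letters $v$ inside these blocks contribute $av^*\Delta F$ to $\ell_v^*F$. So $DF$ is the sum over the \emph{explicit} occurrences of $v$, meaning those in generators other than $y$.

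The letters $v^*$ inside the blocks of $y$ contribute $\sum\tau(F_1va)F_2=\Delta(vaF)$ to $\ell_{v^*}^*F$. By \eqref{eq:fock}, this equals $\Delta\ell_{v^*}^*aF$. So $\tilde DF$ is the sum over the explicit occurrences of $v^*$.

It follows that $q_cDp_iF=0$ and $p_i\tilde Dq_cF=0$ unless $p_ivq_c$ is a block of a generator. Moreover, each of the four operators in the statement maps $F$ to a combination of final segments of $F$, which belong to the same algebra. These facts extend to the $L^2$ closures and then to their intersection. The only block of $v$ that is a generator of both $\cA_H$ and $\cA_X$ is $b$, which is also the only one for $\cO$.
\end{proof}

\subsection*{B. Cavity Equations}
In Parts B and C, $\cQ$ is either $\cO$ or $\cO'$, and $E$ is the conditional expectation onto $\cQ$. We put
\[
\hat v=Ev,\qquad \tilde v=v-\hat v,\qquad \Xi=Ew/\sigma,\qquad M(\phi)=E[\tilde v\phi\tilde v^*].
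\]
With $u_0=u_2=v$ and $u_1=v-\hat vq_1$, let
\[
R_i=\bar p_i\big(\sigma^2+E[u_ia^2u_i^*]\big)\bar p_i ,
\]
and define $\eta$ and $L_c(g)$ by \eqref{eq:L}. Let $\Theta=E\ell_w/\sigma$, acting on $L^2(\cQ)$. By Lemma \ref{L1} its adjoint is $\Delta$. Hence
\begin{equation}\label{eq:Theta}
\Theta+\Delta=\Xi,\qquad \Theta p=\Xi,\qquad \|\Theta\|_\infty\le\sqrt{\max(\alpha,\beta)}/\sigma .
\end{equation}
In the first identity $\Xi$ acts by left multiplication. In the second, $p$ and $\Xi$ are vectors of $L^2(\cQ)$. Note that $\Delta$ annihilates the vectors $p_i$ and $b$.

\begin{Lemma}\label{L2}
The operator $\Delta p_i\Theta$ is left multiplication by $\tau(p_i)R_i^{-1}$. Consequently $\Delta\Theta=\eta$, and
\begin{equation}\label{eq:fact}
\langle f,L_c(g)f\rangle=\|(1-\sqrt g\,\Theta)f\|^2\qquad\text{for } f\in U_cL^2(\cQ).
\end{equation}
Moreover,
\begin{equation}\label{eq:mean0}
U_c\hat vq_c=U_c\Theta(\hat va)q_c\qquad\text{for }c=0,1.
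\end{equation}
\end{Lemma}
\begin{proof}
For $f\in\bar p_iL^2(\cQ)$, set $\Psi=p_i(\sigma\ell_w+\ell_vau_i^*)f$. We first check that $\Psi\in L^2(\cQ)$. By Lemma \ref{L1}, this space contains
\[
p_i(\sigma\ell_w+\ell_vav^*)f=p_iyf-p_i(\sigma\ell_w^*+\ell_{v^*}^*av^*)f .
\]
For $i=1$ we must also subtract $p_1\ell_vf_1$, where $f_1=q_1a\hat v^*f$. This term equals $bf_1-p_1\ell_{v^*}^*f_1$, which lies in $L^2(\cQ)$ as well.

For $F\in p_iL^2(\cQ)$ we have
\[
\langle F,\Psi\rangle=\sigma^2\langle\Delta F,f\rangle+\langle av^*\Delta F+DF,\ au_i^*f\rangle .
\]
If $i\ne1$, then $DF=0$. If $i=1$, then $DF\in q_1L^2(\cQ)$, which is orthogonal to $q_1au_1^*f=q_1a\tilde v^*f$. Also $E[va^2u_i^*]=E[u_ia^2u_i^*]$ and $\Delta F\in\bar p_iL^2(\cQ)$. Thus $\langle F,\Psi\rangle=\langle\Delta F,R_if\rangle$, which means $\Psi=p_i\Theta R_if$. By \eqref{eq:fock}, $\Delta\Psi=\tau(p_i)f$. Since $p_i\Theta=p_i\Theta\bar p_i$, the first claim follows, and \eqref{eq:Theta} then gives \eqref{eq:fact}.

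Now let $f=U_cfq_c\in L^2(\cQ)$. As a vector, $v$ is the image of $q$ under $\ell_v$. Therefore
\[
\langle f,v\rangle=\langle av^*\Delta f,q\rangle+\langle Df,q\rangle=\langle f,\Theta(\hat va)\rangle+\langle Df,q\rangle .
\]
For $c=1$ we have $Df=0$. For $c=0$ we have $Df=q_1(Df)q_0$, which has zero trace. This proves \eqref{eq:mean0}.
\end{proof}

Call $g\in(g_-,g_+)$ \emph{regular for class $c$} if it is a Lebesgue point of $n_c$ and $n_c(g)>0$. Let $\phi_\epsilon$ be the indicator of the users of class $c$ with gain within $\epsilon$ of $g$, and put $X_\epsilon=M(\phi_\epsilon)/\nu(\phi_\epsilon)$.

\begin{Lemma}\label{L3}
For every $g>0$, $L_c(g)$ is injective and $C_c(g)=L_c(g)^{-1}$ has $\tau(C_c(g))\le\tau(p)$. If $g$ is regular for class $c$, then $\tau(AX_\epsilon)\to\tau(AC_c(g))$ as $\epsilon\to0$, for all $A\in\cQ$. Hence the integral formula in \eqref{eq:M} holds for $\cQ$, in the sense of pairing with such $A$.
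\end{Lemma}
\begin{proof}
Write $L=L_c(g)$ and $f=(L+\epsilon U_c)^{-1}$. Since $\Delta p=0$, we have $\tau(f)=\langle p,(1-\sqrt g\Theta)f\rangle$. By \eqref{eq:fact},
\[
\tau(f)^2\le\tau(p)\,\langle f,Lf\rangle\le\tau(p)\,\tau(f).
\]
Letting $\epsilon\to0$ proves the first claim.

Let $\phi$ be a real bounded function supported on class $c$, and put
\[
Z(\phi)=\ell_{v^*}^*(\phi\tilde v^*)=\nu(\phi)p-\ell_{v^*}^*(\phi\hat v^*)\in L^2(\cQ).
\]
For $f\in pL^2(\cQ)$ we have $v^*f=\ell_{v^*}f+av^*\Delta f+Df$. Pair this with $\phi\tilde v^*$, which is orthogonal to $Df\in L^2(\cQ)$. We obtain
\begin{equation}\label{eq:s1}
M(\phi)-\Theta M(a\phi)=Z(\phi).
\end{equation}
Next, $Z(\phi)-\Delta Z(a\phi)=\nu(\phi)p-\tilde D(\phi\hat v^*)$, and $U_c\tilde Dq_c=0$ on $L^2(\cQ)$. Combining this with \eqref{eq:s1}, \eqref{eq:Theta} and $\Delta\Theta=\eta$ gives
\begin{equation}\label{eq:s2}
U_c\big[M(\phi)-\Xi M(a\phi)+\eta M(a^2\phi)\big]=\nu(\phi)U_c .
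\end{equation}

Now take $\phi=\phi_\epsilon$ at a regular point, so that $\nu(\phi_\epsilon)\asymp\epsilon$. For any real bounded $\psi$,
\[
\|M(\psi)\|\le\|\tilde v\|_\infty\sqrt{\tau(p)\,\nu(\psi^2)} .
\]
So replacing $a$ by the constant $\sqrt g$ in \eqref{eq:s1} and \eqref{eq:s2} causes errors $O(\epsilon^{3/2})$. By \eqref{eq:fock},
\[
\|Z(\phi_\epsilon)\|\le\sqrt{\nu(\phi_\epsilon)}\,\|\phi_\epsilon\tilde v^*\|\le\nu(\phi_\epsilon)\sqrt{\tau(p)} .
\]
Divide by $\nu(\phi_\epsilon)$, and note that $X_\epsilon=U_cX_\epsilon U_c$. Then \eqref{eq:s2} gives $LX_\epsilon\to U_c$ in $L^2$. Equations \eqref{eq:s1} and \eqref{eq:fact} show that $L^{1/2}X_\epsilon$ is bounded in $L^2$. Any weak limit point $Y$ of this family has $L^{1/2}Y=U_c$, so $Y=L^{-1/2}$. As $L^{-1/2}\in L^2$,
\[
\tau(AX_\epsilon)=\tau\big(AL^{-1/2}\,L^{1/2}X_\epsilon\big)\to\tau(AL^{-1}).
\]
Finally, $|\tau(AM(\phi))|\le\|A\|_\infty\tau(p)\,\nu(|\phi|)$. So $\phi\mapsto\tau(AM(\phi))$ has a density with respect to $\nu$, and Lebesgue's differentiation theorem identifies it as $\tau(AC_c(g))$.
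\end{proof}

\subsection*{C. The Conservation Law}
\begin{Lemma}\label{L4}
For $\cQ=\cO$ or $\cO'$, the functions $\Lambda_c=\tau\log L_c$ are Lipschitz on $[g_-,g_+]$, and \eqref{eq:cons} holds.
\end{Lemma}
\begin{proof}
Differentiate $\tau\log(L_c+\epsilon U_c)$ in $g$ and let $\epsilon\to0$. The bound $\tau(C_c)\le\tau(p)$ gives dominated convergence. Hence $\Lambda_c$ is Lipschitz and, almost everywhere,
\begin{equation}\label{eq:der}
2g\frac{\rmd\Lambda_c}{\rmd g}=\tau\big(C_c(2g\eta-\sqrt g\,\Xi)\big)=2\big(\tau(U_c)-\tau(C_c)\big)+\sqrt g\,\tau(\Xi C_c).
\end{equation}
The second equality uses $\tau(C_cL_c)=\tau(U_c)$.

We compute $\langle\Xi,y\rangle$ in two ways. Since $y\in\cQ$, it equals $\langle w,y\rangle/\sigma=\|w\|^2=2\alpha\beta$. Applying $E$ to the definition of $y$ gives \eqref{eq:y}. Since $\Xi=\off(\Xi)$, we get
\begin{equation}\label{eq:ward}
2\alpha\beta=\sigma^2\|\Xi\|^2+\langle\hat v,\Xi\hat va\rangle+\sum_c\int\sqrt g\,\tau(\Xi C_c)\,\rmd\nu_c .
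\end{equation}
By \eqref{eq:Theta}, the middle term is $2\,{\rm Re}\langle\hat v,\Theta(\hat va)\rangle$. Now $\hat v=b+\sum_cU_c\hat vq_c$ and $\Delta b=0$. By \eqref{eq:mean0} and Lemma \ref{L3}, the middle term therefore equals
\[
2\sum_c\|U_c\hat vq_c\|^2=2\sum_c\big(\|U_cvq_c\|^2-\|\tilde vq_c\|^2\big)=2\sum_c\int\big(\tau(U_c)-\tau(C_c)\big)\,\rmd\nu_c .
\]
Insert this in \eqref{eq:ward}, and use \eqref{eq:der} and $\rmd\nu_c=n_c\,\rmd g/g$.
\end{proof}

\subsection*{D. The Genie Gains Nothing}
From now on, unprimed quantities belong to $\cO$ and primed ones to $\cO'$.

\begin{Lemma}\label{L5}
Under (A1) and (A2), $\Xi'=\Xi$, $\hat v'=\hat v$ and $M'=M$.
\end{Lemma}
\begin{proof}
We use the concavity of $\tau\log$ in the following form. If $A,B$ are bounded positive operators on the range of a projection $U$, and their inverses have finite trace, then
\begin{equation}\label{eq:tan}
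\tau\log A-\tau\log B\le\tau(AB^{-1})-\tau(U).
\end{equation}
We also use the Schur complement $S=(p_1C_0p_1)^{-1}$ of $L_1$ in $L_0$. It satisfies
\begin{equation}\label{eq:schur}
S\le L_0,\qquad C_1\le C_0,\qquad \Lambda_0=\Lambda_1+\tau\log S .
\end{equation}
These facts are standard for boundedly invertible operators. They extend to ours by adding $\epsilon$ and using monotone convergence. Put $\delta_c=\Lambda_c'-\Lambda_c$.

\emph{Step 1: monotonicity.} We have $\tilde v=\tilde v'+(\hat v'-\hat v)$, and $E_{\cO'}$ annihilates the cross terms. Hence $E_\cO M'(\phi)\le M(\phi)$ for $\phi\ge0$. By Lemma \ref{L3}, at every point regular for class $c$,
\begin{equation}\label{eq:ord}
\tau(AC_c')\le\tau(AC_c)\qquad\text{for all positive }A\in\cO .
\end{equation}
For $c=1$, take $A=L_1$. Then \eqref{eq:tan} gives $\delta_1\ge0$.

For $c=0$, first take $A=S$. Then $\tau(SS'^{-1})\le\tau(p_1)$, so $\delta_0-\delta_1\ge0$ by \eqref{eq:tan} and \eqref{eq:schur}. Next take $A=L_0-S$. Then
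\[
\tau(L_1C_1')=\tau(AC_1')\le\tau(AC_0')\le\tau(AC_0)=\tau(U_1),
\]
so again $\delta_1\ge0$.

By continuity, $\delta_1\ge0$ on the support of $\nu_0+\nu_1$, and $\delta_0-\delta_1\ge0$ on the support of $\nu_0$.

\emph{Step 2: integration by parts.} Let $k\ge0$ be right-continuous and nonincreasing. Let $\delta$ be Lipschitz and nonnegative on the support of $k(g)\,\rmd g$. With $g_s=\sup\{g:k(g)>s\}$,
\[
\int k\,\rmd\delta=\int_0^{k(g_-)}\big(\delta(g_s)-\delta(g_-)\big)\,\rmd s\ge-k(g_-)\,\delta(g_-).
\]
By (A1) and Step 1, this applies to the pairs $(n,\delta_1)$ and $(n_0,\delta_0-\delta_1)$. Adding the two inequalities gives
\[
\sum_c\int n_c\,\rmd\delta_c\ge-\sum_cn_c(g_-)\,\delta_c(g_-).
\]
Put $\theta=\|\Xi'\|^2-\|\Xi\|^2=\|\Xi'-\Xi\|^2$. Subtracting the conservation laws for $\cO'$ and $\cO$, we obtain
\begin{equation}\label{eq:key}
\frac{\sigma^2}2\,\theta\le\sum_cn_c(g_-)\,\delta_c(g_-).
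\end{equation}

\emph{Step 3: the boundary term.} For $f\in L^2(\cO)$,
\[
\sigma^2\langle f,\eta'f\rangle=\|E_{\cO'}\ell_wf\|^2\ge\|E_\cO\ell_wf\|^2=\sigma^2\langle f,\eta f\rangle .
\]
So $E_\cO\eta'-\eta$ is positive, and $f=p$ shows that its trace is $\theta$. Put $\zeta=\sigma-\sqrt{g_-\max(\alpha,\beta)}$, which is positive by (A2). By \eqref{eq:Theta} and \eqref{eq:fact}, $\|C_c(g_-)\|_\infty\le\sigma^2/\zeta^2$. Since $E_\cO\Xi'=\Xi$, inequality \eqref{eq:tan} gives, at $g=g_-$,
\[
\delta_c\le\tau\big(C_c(L_c'-L_c)\big)=g_-\,\tau\big(C_c(E_\cO\eta'-\eta)\big)\le\frac{g_-\sigma^2}{\zeta^2}\,\theta .
\]
Thus \eqref{eq:key} yields $\zeta^2\theta\le2g_-n(g_-)\,\theta$. Assumption (A2) says that $\zeta^2>2g_-n(g_-)$. Hence $\theta=0$.

So $\Xi'=\Xi$. As vectors, $\eta'=\Delta\Xi'=\Delta\Xi=\eta$. Therefore $C_c'=C_c$, and $M'=M$ by Lemma \ref{L3}. Finally, $\|\hat v'-\hat v\|^2=\tau(M(q))-\tau(M'(q))=0$.
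\end{proof}

\subsection*{E. Finite Systems}
Let ${\bf E}_H$ denote conditional expectation given $({\bf H},{\bf Y},{\bf X}_{\rm p})$, and let ${\bf E}_X$ denote conditional expectation given $({\bf X},{\bf Y})$.

\begin{Lemma}\label{L6}
If ${\bf F}$ represents $F$, then ${\bf E}_H{\bf F}$ represents $E_HF$, and ${\bf E}_X{\bf F}$ represents $E_XF$.
\end{Lemma}
\begin{proof}
Conditional expectations are contractions, so we may assume that $F$ is a polynomial. Put $e_1=q_0$ and $e_0=e_2=q$. The unknown blocks are $p_i{\bf v}e_i$, with $i=1,2$ for ${\bf E}_H$ and $i=0$ for ${\bf E}_X$. In each case the matrices
\[
{\bf s}_i=\bar p_i{\bf v}{\bf a}e_i,\qquad {\bf y}_i=p_i{\bf y}-1_{\{i=1\}}{\bf b}{\bf a}{\bf v}^\dag p_0
\]
are known, and ${\bf y}_i=(p_i{\bf v}e_i){\bf s}_i^\dag+\sigma p_i{\bf w}$. Gaussian conditioning, row by row, gives
\begin{equation}\label{eq:resample}
p_i{\bf v}e_i={\bf y}_i{\bf s}_i(\sigma^2+{\bf s}_i^\dag{\bf s}_i)^{-1}+\sigma{\bf z}_i(\sigma^2+{\bf s}_i^\dag{\bf s}_i)^{-1/2}.
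\end{equation}
Here the ${\bf z}_i$ have i.i.d.\ ${\cal N}_{\mathbb C}(0,1/K)$ entries and are independent of the known matrices. Also ${\bf w}$ is a polynomial in ${\bf y}$, ${\bf v}$, ${\bf a}$ and the projections.

The operator norms of our Gaussian matrices are bounded by a constant up to Gaussian tails of speed $K$. So the two functions of ${\bf s}_i^\dag{\bf s}_i$ in \eqref{eq:resample} can be replaced by polynomials, at an arbitrarily small limiting cost in $\|\cdot\|$. Now average over the ${\bf z}_i$ by Wick's formula. The result is a finite sum of words in the known matrices. Their coefficients are products of normalized traces of such words and nonpositive powers of $K$, and these converge to constants in every $L^r$.

Hence, for each $\epsilon>0$, there is a polynomial $P$ in the generators of $\cA_H$ with $\limsup_K\|{\bf E}_H{\bf F}-{\bf P}\|\le\epsilon$. For any polynomial $Q$ in the same generators,
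\[
|\langle Q,F-P\rangle|=\lim_K|\langle{\bf Q},{\bf E}_H{\bf F}-{\bf P}\rangle|\le\epsilon\|Q\| .
\]
So $\|E_HF-P\|\le\epsilon$, which proves the claim for ${\bf E}_H$. The argument for ${\bf E}_X$ is identical.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
By Lemma \ref{L5}, $E_{\cO'}F=E_\cO F$ for each $F$ in the statement. Let $P$ be a polynomial in the observed letters. Both ${\bf E}_H$ and ${\bf E}_X$ condition on more than $({\bf Y},{\bf X}_{\rm p})$. By the tower property and Lemma \ref{L6},
\[
\limsup_K\big\|\Ex\{{\bf F}|{\bf Y},{\bf X}_{\rm p}\}-{\bf P}\big\|\le\lim_K\big\|({\bf E}_X{\bf E}_H)^m{\bf F}-{\bf P}\big\|=\big\|(E_XE_H)^mF-P\big\| .
\]
As $m\to\infty$, the right side tends to $\|E_\cO F-P\|$, which can be made arbitrarily small. This proves (i).

The sweeps form a stationary Markov chain with transition operator ${\bf E}_X{\bf E}_H$. Therefore
\[
\lim_K\tfrac12\|{\bf F}^{(m)}-{\bf F}\|^2=\|F\|^2-{\rm Re}\langle F,(E_XE_H)^mF\rangle .
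\]
For $F_X\in\cA_X$ the inner product equals $\langle F,(E_XE_HE_X)^mF\rangle$. For $F_H\in\cA_H$ it equals $\langle F,(E_HE_XE_H)^mF\rangle$. In both cases it decreases to $\|E_{\cO'}F\|^2=\|E_\cO F\|^2$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Take $\cQ=\cO$. The projection $q_0$ commutes with every observed letter, so $\hat vq_0=0$. Hence $p_1\hat v=b$ and $u_1=\tilde v$, and the definition of $R_i$ becomes \eqref{eq:R}. Equations \eqref{eq:M}, \eqref{eq:y} and \eqref{eq:cons} were obtained in Parts B and C. By \eqref{eq:mean0} and \eqref{eq:Theta},
\[
U_1\hat v=U_1\Xi\hat va-U_1(\Delta\hat v)a,\qquad \Delta\hat v=\Delta(U_1\hat v)=\Delta U_1\Theta(\hat va).
\]
With Lemma \ref{L2}, this is \eqref{eq:mean}. Finally, \eqref{eq:mse} follows from Proposition \ref{P1} and from \eqref{eq:M} with $\phi=q_1$.
\end{proof}

\subsection*{F. Few Pilots}
\begin{proof}[Proof of Proposition \ref{P3}]
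Assumption (A2) is a strict inequality, so it holds for small $\beta_1$. Take $\cQ=\cO$ and $U=U_1$. By Proposition \ref{P1},
\[
\|U\hat v\|^2=\alpha(1-\mse_H)+\beta_2(1-\mse_X).
\]
All implicit constants below are uniform in $\beta_1\le1$.

Split $[\sqrt{g_-},\sqrt{g_+}]$ into $J$ equal intervals with midpoints $a_j$. Let $\phi_j$ be the indicator of the desired users whose amplitude $a$ lies in the $j$th interval. Let $\Pi_j\le\phi_j$ be the projection onto the kernel of $b\phi_j$ within $\phi_j$. Since $b=p_1b$, we have $\tau(\phi_j-\Pi_j)\le\beta_1$. Hence $\|U\hat v(\phi_j-\Pi_j)\|^2=O(\beta_1)$.

Put $F_j=\hat v\Pi_j$. Then $p_1F_j=b\Pi_j=0$, so $F_j=UF_j$. The projection $\Pi_j$ lies in the von Neumann algebra generated by $\cB$ and $b$. By \eqref{eq:wick}, right multiplication by this algebra commutes with $\Delta$, and hence with $\Theta$. Let $B_j=1-a_jU\Theta$, acting on $UL^2(\cO)$. Equation \eqref{eq:mean0} gives
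\[
\|B_jF_j\|=\big\|U\Theta\big(\hat v(a-a_j)\phi_j\Pi_j\big)\big\|=O\big(\sqrt{\nu(\phi_j)}/J\big).
\]
By \eqref{eq:Theta} and Lemma \ref{L2}, $B_j^*B_j$ is left multiplication by an element of $\cO$. Therefore $\|B_j(F_jF_j^*)\|\le\|B_jF_j\|\,\|F_j\|_\infty$. Since $\Delta$ annihilates the vector $U$,
\[
\|F_j\|^2=\langle U,B_j(F_jF_j^*)\rangle=O\big(\sqrt{\nu(\phi_j)}/J\big).
\]
As $\sum_j\nu(\phi_j)=1$, summing over $j$ gives $\|U\hat v\|^2=O(J^{-1/2}+J\beta_1)$. Choose $J=\lceil\beta_1^{-2/3}\rceil$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Marzetta} T. L. Marzetta, ``Noncooperative cellular wireless with unlimited numbers of base station antennas,'' \emph{IEEE Trans. Wireless Commun.}, vol. 9, 2010.
\bibitem{Muller} R. R. M\"uller, L. Cottatellucci, and M. Vehkaper\"a, ``Blind pilot decontamination,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 8, 2014.
\bibitem{Wen} C.-K. Wen, Y. Wu, K.-K. Wong, R. Schober, and P. Ting, ``Performance limits of massive MIMO systems based on Bayes-optimal inference,'' arXiv:1410.1382.
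\bibitem{Kabashima} Y. Kabashima, F. Krzakala, M. M\'ezard, A. Sakata, and L. Zdeborov\'a, ``Phase transitions and sample complexity in Bayes-optimal matrix factorization,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Maillard} A. Maillard, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, ``Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising,'' arXiv:2110.08775.
\bibitem{Bun} J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters, ``Rotational invariant estimator for general noisy matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{Troiani} E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborov\'a, ``Optimal denoising of rotationally invariant rectangular matrices,'' in \emph{Proc. Mathematical and Scientific Machine Learning}, 2022.
\bibitem{Semerjian} G. Semerjian, ``Matrix denoising: Bayes-optimal estimators via low-degree polynomials,'' arXiv:2402.16719.
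\bibitem{Jekel} D. Jekel, ``Conditional expectation, entropy, and transport for convex Gibbs laws in free probability,'' arXiv:1906.10051.
\bibitem{BKR} J. Barbier, J. Ko, and A. A. Rahman, ``A multiscale cavity method for sublinear-rank symmetric matrix factorization,'' arXiv:2403.07189.
\bibitem{Chen} Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, and H. Zhang, ``Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise,'' arXiv:2610.16797.
\bibitem{Caire} G. Caire, R. R. M\"uller, and T. Tanaka, ``Iterative multiuser joint decoding: Optimal power allocation and low-complexity implementation,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{Joseph} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<C$,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Measson} C. M\'easson, A. Montanari, and R. Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
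\bibitem{MullerVerdu} R. R. M\"uller and S. Verd\'u, ``Design and analysis of low-complexity interference mitigation on vector channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 19, 2001.
\bibitem{Voiculescu} D. Voiculescu, ``The analogues of entropy and of Fisher's information measure in free probability theory V,'' \emph{Invent. Math.}, vol. 132, 1998.
\bibitem{Shl} D. Shlyakhtenko, ``Random Gaussian band matrices and freeness with amalgamation,'' \emph{Int. Math. Res. Not.}, 1996; and ``$A$-valued semicircular systems,'' \emph{J. Funct. Anal.}, vol. 166, 1999.
\bibitem{Tse} D. N. C. Tse and S. V. Hanly, ``Linear multiuser receivers: Effective interference, effective bandwidth and user capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge Univ. Press, 2010.
\end{thebibliography}

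\end{document}
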